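\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ba}{\mathbf{a}}
\let\hat\widehat
\let\bar\overline

\begin{document}
\begin{center}
\textsf{\textbf{\Large Regression with Calibrated Residuals: Causal Estimation\\ without a Location Model, at the Sharp Smoothness Threshold}}\\[.3cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Nonlinear regression with residuals estimates the effect of a time-varying treatment without inverse probability weights. Its existing guarantees require a location model for the covariates, Gaussian in the probit and Cox cases, and inference requires that model to be parametric. We remove both requirements. When the residuals are calibrated to the link, the regression coefficients are exactly those of the usual marginal structural model, including the logistic and Cox models. For ordinary and for calibrated residuals, we give an estimator that converges at rate $n^{-1/2}$ whenever the regression of each covariate on its $d_t$-dimensional past has smoothness $s_t\ge d_t/2$. It needs no covariate density and no model for treatment or dropout. The threshold is necessary even in the original Gaussian model. Below it, with bounded densities, the estimator has rate $n^{-\rho}$, where $2\rho+\sum_t(\rho d_t-s_t)_+/\min(s_t,1)=1$. When dropout is allowed, this exponent is minimax for any number of time points with a common smoothness $s\le1$, and for any smoothness when only one term of the sum is positive.
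\end{abstract}

\section{Introduction}

A time-varying covariate often confounds later treatments while responding to earlier ones, so that neither including it in a regression nor leaving it out gives a causal answer. Regression with residuals includes only the part of the covariate that the past does not predict. Bates, Kennedy, Tibshirani, Ventura and Wasserman (2022) carried this idea to log-linear, probit and Cox regression. They showed that the treatment coefficients are causal parameters if each residual is independent of the past, and also Gaussian in the last two cases. They obtained root-$n$ inference when the covariate models are finite dimensional.

These conditions exclude most binary, count and heteroscedastic covariates, and they ask the analyst to know the form of every covariate regression. In this paper we find out how far they can be relaxed.

\subsection{A motivating example}
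\label{sec:example}

Let $A_1$ be a randomized binary treatment, and let $X_2$ be Bernoulli with mean $p_{A_1}$, where $p_0=0.5$ and $p_1=0.9$. Suppose that
\[
\E[Y\mid A_1,X_2,A_2]=\exp\{0.2A_1+2(X_2-p_{A_1})\}.
\]
Log-linear regression with residuals is correctly specified, and it reports the coefficient $0.2$. The causal log mean ratio has the opposite sign:
\[
0.2-2(p_1-p_0)+\log\frac{1-p_1+p_1e^2}{1-p_0+p_0e^2}\approx-0.12 .
\]
Treatment has changed the shape of the residual distribution, and a nonlinear link is sensitive to shape. If we center $2X_2$ by $\log\E[e^{2X_2}\mid A_1]$ instead, the same regression function has the correct treatment coefficient. We will give such a centering for every link.

\subsection{Related work}

Regression with residuals is a g-formula method (Robins, 1986), developed for linear models by Almirall et al.\ (2010) and Wodtke et al.\ (2020). Solving for an intercept that reproduces a prescribed margin is the idea behind marginalized models (Heagerty, 2002) and parameterizations of structural mean models (Robins and Rotnitzky, 2004). Evans and Didelez (2024) build joint laws around a causal margin, and Seaman and Keogh (2024) and Lin et al.\ (2025) use copulas to simulate longitudinal and survival data in this way. Our calibration is an instance of this principle, chosen so that it contains the linear, log-linear and probit models of Bates et al. Its identification proofs are short. Most of our work concerns estimation when the covariate laws are unknown and nonparametric.

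Estimated residuals are generated regressors; see Mammen et al.\ (2016) and Escanciano and P\'erez-Izquierdo (2026). Orthogonal scores for such problems involve a Riesz representer, which here depends on the treatment mechanism and need not be estimable at any rate. Higher-order corrections (Robins et al., 2008) have been developed for nonlinear moment conditions by Chernozhukov and Shi (2026), with a remainder governed by how well a working space reproduces the first-stage error. For linear functionals of one regression, polynomial matching attains the root-$n$ rate at smoothness $d/2$ under conditions on the design density (Holzmann and Meister, 2024; Viel et al., 2025). Our problem is nonlinear in $T$ regressions, which may be function valued.

We borrow several devices. Taylor expansion with independent copies of an estimator is used by Koltchinskii and Li (2023), among others. Combining a local polynomial fit with one unusually close neighbor is the two-scale idea of Dobriban et al.\ (2026). Our first lower bound follows the mixture method of Robins et al.\ (2009). Our second uses designs with gaps, as in Kennedy et al.\ (2024), and a random rough design that conceals a smooth perturbation, as in Aronow and Lopatto (2026). Dobriban et al.\ and Aronow and Lopatto treat a constant variance in a single regression. To our knowledge, the way several regressions compound in our rate is new.

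\subsection{Our contribution}

Section~\ref{sec:setting} defines calibrated residuals. Section~\ref{sec:estimand} shows that they give the usual marginal structural model for any covariate law. This covers logistic regression, which Bates et al.\ treat by an approximation, and the marginal structural Cox model, which differs from their random-effects estimand. Our main results come next. Theorem~\ref{thm:upper} gives rates and confidence intervals with nonparametric covariate regressions, in both the original and the calibrated models. Theorem~\ref{thm:lower} shows that its root-$n$ condition is necessary, and that its slower rates are optimal in a broad range of cases.

\section{What limits regression with residuals?}
\label{sec:setting}

\subsection{Notation}

We have $n$ independent copies of $(X_1,A_1,\dots,X_T,A_T,Y)$, with $T$ fixed. Bars denote histories, $H_t=(\bar X_{t-1},\bar A_{t-1})$ is the past at time $t$, and $W=(\bar X,\bar A)$. Dropout is a special value of $A_t$ after which nothing is recorded. The target is $\psi(\bar a)=\E[Y^{\bar a}]$ for sequences $\bar a$ without dropout. An inverse link $F$ is a continuous, strictly increasing map of $\mathbb R$ onto an open interval $I$.

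\subsection{Ordinary residuals}

The model of Bates et al.\ is
\begin{equation}
\label{eq:ord}
\E[Y\mid W]=F\Big(\alpha+\beta^\top\bar A+\sum_t\lambda_t^\top\epsilon_t\Big),\qquad \epsilon_t=X_t-\E[X_t\mid H_t].
\end{equation}
Their Cox model implies \eqref{eq:ord} for the indicator of failure by a fixed time, with $F(u)=1-\exp(-e^u)$. The \emph{location model} says that $\epsilon_t$ is independent of $H_t$. It ensures that intervening on $\bar A$ leaves the law of the residuals unchanged. Without it, $\beta$ need not be causal, as we saw in Section~\ref{sec:example}.

\subsection{Proposed method: calibrated residuals}

We replace the regression of $X_t$ on the past by
\[
G_t(h;c,l)=\E[F(c+l^\top X_t)\mid H_t=h],
\]
which we assume is finite. By dominated and monotone convergence, $c\mapsto G_t(h;c,l)$ is a continuous increasing bijection from $\mathbb R$ to $I$. Start from $m_0=F(\alpha+\theta^\top\bar A)$, and define $c_t$ and $m_t$ in turn by
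\begin{equation}
\label{eq:rec}
G_t(H_t;c_t,\lambda_t)=m_{t-1},\qquad m_t=F(c_t+\lambda_t^\top X_t).
\end{equation}
The \emph{calibrated residual} is $\Delta_t=F^{-1}(m_t)-F^{-1}(m_{t-1})$. It equals $\lambda_t^\top X_t$ minus a centering that depends on $(H_t,\bar A)$. The calibrated model is
\begin{equation}
\label{eq:cal}
\E[Y\mid W]=F\Big(\alpha+\theta^\top\bar A+\sum_t\Delta_t\Big)=m_T.
\end{equation}

\section{The causal estimand of calibrated residuals}
\label{sec:estimand}

Throughout this section we assume the identification conditions of Appendix~\ref{app:id}.

\subsection{Generalized linear models}

\begin{proposition}[Calibrated residuals for any link]
\label{prop:glm}
Model \eqref{eq:cal} implies $\psi(\bar a)=F(\alpha+\theta^\top\bar a)$. It contains \eqref{eq:ord} for the identity link, for the log link with a location model, and for the probit link with a Gaussian location model.
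\end{proposition}

The proof takes only a few lines, so we give it here.

\medskip
\begin{proof}
Let $\E^{\bar a}$ denote expectation under the g-formula for $\bar a$. By \eqref{eq:rec}, $\E^{\bar a}[m_t\mid\bar X_{t-1}]=m_{t-1}$. Hence $\psi(\bar a)=\E^{\bar a}m_T=m_0$.

Now assume \eqref{eq:ord}. Put $\eta_t=\alpha+\beta^\top\bar a+\sum_{u\le t}\lambda_u^\top\epsilon_u$ and $m_t^*=\E^{\bar a}[F(\eta_T)\mid\bar X_t]$. In the three cases, $m_t^*$ equals
\[
\eta_t,\qquad e^{\eta_t}\prod_{u>t}\E e^{\lambda_u^\top\epsilon_u},\qquad
\Phi\bigg(\frac{\eta_t}{\{1+\sum_{u>t}\mathrm{Var}(\lambda_u^\top\epsilon_u)\}^{1/2}}\bigg).
\]
Thus $F^{-1}(m_0^*)$ is affine in $\bar a$, and $F^{-1}(m_t^*)$ is affine in $X_t$ with a constant slope. Since $m_t^*$ is a martingale, it satisfies \eqref{eq:rec} with these slopes.
\end{proof}

The recursion is defined for every parameter value, and $m_T$ always lies in $I$. So the model is compatible with any law of $W$ for which $G_t$ is finite, and with $\theta=0$ when $\lambda\ne0$. There is no null paradox.

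\subsection{Marginal structural Cox model}
\label{sec:cox}

Now let $Y$ be a survival time. Visits occur at $0=\tau_1<\dots<\tau_T$, follow-up ends at $\tau_{T+1}$, and $(X_t,A_t)$ is recorded only if $Y>\tau_t$. Let $S_0$ be the survival function with hazard $h_0(y)\exp\{\theta^\top z_t(\bar A_t)\}$ on $(\tau_t,\tau_{t+1}]$, where $h_0>0$ is unknown and integrable and the features $z_t$ are known. Define
\[
\Lambda_t(u)=\E[\exp(-ue^{\lambda_t^\top X_t})\mid H_t,\,Y>\tau_t],
\]
a decreasing bijection from $[0,\infty)$ to $(0,1]$. For $y\in[\tau_t,\tau_{T+1}]$, put
\begin{equation}
\label{eq:coxrec}
S_t(y)=\exp\Big\{-e^{\lambda_t^\top X_t}\,\Lambda_t^{-1}\big(S_{t-1}(y)/S_{t-1}(\tau_t)\big)\Big\}.
\end{equation}
By induction, $S_t$ decreases strictly from $1$, and for $y\le\tau_{t+1}$ it involves no treatment after $A_t$. The following is therefore a valid model, with hazards proportional in the current covariate:
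\begin{equation}
\label{eq:cox}
P(Y>y\mid\bar X_t,\bar A_t,\,Y>\tau_t)=S_t(y),\qquad \tau_t<y\le\tau_{t+1}.
\end{equation}

\begin{proposition}[Calibrated Cox regression]
\label{prop:cox}
Under \eqref{eq:cox}, for any covariate laws, the hazard of $Y^{\bar a}$ on $(\tau_t,\tau_{t+1}]$ is $h_0(y)\exp\{\theta^\top z_t(\bar a_t)\}$.
\end{proposition}

For estimation we turn \eqref{eq:cox} into a binary regression. Give each subject an independent uniform index $k\in\{1,\dots,T\}$. For those who receive $A_k$, let $W$ be $k$ and the history through $A_k$, and let the outcome be failure by $\tau_{k+1}$. Its mean $1-S_k(\tau_{k+1})$ is determined by $\theta$, $\lambda$, the numbers $\alpha_t=\log\int_{\tau_t}^{\tau_{t+1}}h_0$, and the functions $G_t$ among survivors, with $F(u)=1-\exp(-e^u)$. To keep one notation, at times $t>k$ we give the subject $X_t=0$ and a dummy past, consisting of a new stratum and independent uniform coordinates.

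\section{Estimation with nonparametric covariate laws}

From now on the link is the identity, log, logit, probit or complementary log-log. Each of the three models has the form
\[
\E[Y\mid W]=\mu\big(W,\gamma,g(W)\big),\qquad g(W)=\big(g_t(H_t)\big)_{t\le T},\qquad g_t(h)=\E[B_t\mid H_t=h],
\]
where $\mu$ is known and $\gamma$ collects the coefficients. In \eqref{eq:ord}, $B_t=X_t$. In the calibrated models, $B_t$ is the function $(c,l)\mapsto F(c+l^\top X_t)$, so that $g_t=G_t$. We regard it as an element of the $L^2$-Sobolev space of order $r$ on a box $\mathcal U_t$. The constant $r$ and the box are specified in Lemma~\ref{lem:smooth}.

\subsection{Assumptions}

The coordinates of $H_t$ that take finitely many values define \emph{strata}. Let $d_t$ be the number of other coordinates. We use outcomes only when $W$ lies in a chosen bounded set $\cW$ without dropout, scaled so that these coordinates lie in $[0,1]^{d_t}$. Given $s_t>0$, let $\sigma_t=\min(s_t,1)$ and define $\rho\in(0,1/2]$ by
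\begin{equation}
\label{eq:rho}
2\rho+\sum_{t=1}^T\frac{(\rho d_t-s_t)_+}{\sigma_t}=1.
\end{equation}
We call $\cT=\{t:\rho d_t>s_t\}$ the set of \emph{rough times}. It is empty, and $\rho=1/2$, exactly when $s_t\ge d_t/2$ for all $t$. If $d_t=0$, we take $s_t=1$ and read $n^{-s_t/d_t}$ as $0$.

For fixed constants $L,L'$, we assume the following on $\cW$ and on the cubes $[0,1]^{d_t}$.
\begin{itemize}
\item[(A1)] In each stratum, the coordinates of $g_t$ have H\"older norm of order $s_t$ at most $L'$. In the calibrated models, the coordinates are the derivatives of $G_t$ in $(c,l)$ up to order $r$, at each point of $\mathcal U_t$.
\item[(A2)] $\E[Y^4\mid W]\le L$ and $\E[|X_t|^4\mid H_t]\le L$. In the calibrated models, also $\E[e^{|X_t|^2/L}\mid H_t]\le L$.
\item[(A3)] $\gamma$ lies in a known compact convex set $\Gamma$, at distance at least $1/L$ from its boundary, and
\[
\E\big[1_{\cW}\{\mu(W,\gamma',g)-\mu(W,\gamma,g)\}^2\big]\ge|\gamma'-\gamma|^2/L\qquad(\gamma'\in\Gamma).
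\]
\item[(A4)] For $t\in\cT$ only, the law of $H_t$ restricted to each stratum has density at most $L$.
\end{itemize}
For a covariate with finitely many values, (A1) holds if its conditional probabilities are smooth. In a location model it holds if the mean is smooth. Condition (A3) rules out collinearity, and Lemma~\ref{lem:smooth} gives a sufficient condition. Treatment and dropout probabilities need not be smooth or uniformly bounded away from zero over the class.

\subsection{The estimator}

We correct a crude first-stage fit by a Taylor expansion. To avoid bias from squaring noise, each factor of the expansion is estimated from a different group of subjects with similar pasts. Subjects who lack such groups are left out. This causes no bias, because the outcome model holds conditionally on $W$.

Let $d_*=\max(1,d_1,\dots,d_T)$, $\kappa=\min_t\sigma_t/(8d_*)$ and $R=\lceil1/\kappa\rceil$, and let $K$ be a large integer constant. Split the sample into two pilot folds, a main fold and $T$ partner folds, each of size $N\asymp n$, and $RT$ donor folds of size $KN$, indexed by $(j,t)$. At time $t$, ``polynomial'' means a polynomial of degree less than $s_t$.

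\begin{enumerate}
\item \emph{Pilot fits.} In the first pilot fold, estimate $g_t$ by averaging $B_t$ within each stratum over bins of side $1/\lceil n^{1/(8d_*)}\rceil$. Call the result $\hat g_t$. A subject is \emph{eligible} if $W\in\cW$ and each of its bins holds at least $\sqrt n$ subjects of that fold. Let $\tilde\gamma\in\Gamma$ minimize $\sum\{Y-\mu(W,\gamma',\hat g)\}^2$ over eligible subjects of the second pilot fold.

\item \emph{Donors.} Divide each stratum into the finest regular grid giving at most $N/K$ cells in all, of side $b_t\asymp n^{-1/d_t}$. Within each cell, give the main subjects disjoint groups of $K$ donors from fold $(j,t)$, in index order, while donors last. For a main subject at $h$ with donors at $h_1,\dots,h_K$, find weights with
\[
\sum_kw_kP(h_k)=P(h)\ \text{ for all polynomials }P,\qquad\|w\|_1\le K.
\]
Put $V_{jt}=\sum_kw_kB_t^{(k)}$.

\item \emph{Partners.} For $t\in\cT$, divide the cells into subcells of side $\omega_tb_t$, where $1/\omega_t=\lceil n^{(\rho-s_t/d_t)/\sigma_t}\rceil$. Require that the subject's subcell contain no other main subject and at least one member of partner fold $t$. Let $(h',B_t')$ belong to the first such member. For each $j$, find weights with
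\[
\sum_kw_k'P(h_k)=P(h)-P(h')\ \text{ for all polynomials }P,\qquad\|w'\|_1\le K\omega_t.
\]
Put $V_{jt}^+=B_t'+\sum_kw_k'B_t^{(k)}$. For $t\notin\cT$, put $V_{jt}^+=V_{jt}$.

\item \emph{Corrected mean.} Retain the eligible main subjects for whom steps 2 and 3 succeed, using the feasible weights of least Euclidean norm. For such a subject $i$, write $V_j=(V_{jt})_t$ and $\hat g_i=\hat g(W_i)$. With $D$ the derivative in the last argument of $\mu$, set
\begin{align*}
M_i(v_1,\dots,v_R)&=\sum_{j=0}^R\frac1{j!}D^j\mu(W_i,\gamma',\hat g_i)[v_1-\hat g_i,\dots,v_j-\hat g_i],\\
\hat\mu_i(\gamma')&=M_i(V)+\sum_{j=1}^R\big\{M_i(V_1,\dots,V_j^+,\dots,V_R)-M_i(V)\big\}.
\end{align*}

\item \emph{Final fit.} Let $Z_i=\nabla_\gamma\mu(W_i,\tilde\gamma,\hat g_i)$. Define $\hat\gamma$ as the root, within $1/\log n$ of $\tilde\gamma$, of
\[
\Psi(\gamma')=\sum_{i\text{ retained}}Z_i\{Y_i-\hat\mu_i(\gamma')\}.
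\]
If this is undefined, return any fixed point of $\Gamma$.
\end{enumerate}
When there are no rough times, no partners are needed and $\hat\mu_i=M_i(V)$.

\subsection{Rates and confidence intervals}

With sums over retained subjects, let $J=\sum Z_iZ_i^\top$ and
\[
\hat\Sigma=J^{-1}\Big[\sum Z_iZ_i^\top\{Y_i-\hat\mu_i(\hat\gamma)\}^2\Big]J^{-1}.
\]

\begin{theorem}[Regression with nonparametric residuals]
\label{thm:upper}
Consider model \eqref{eq:ord}, \eqref{eq:cal} or \eqref{eq:cox}. For a large enough constant $K$, uniformly over laws satisfying (A1)--(A4),
\[
\hat\gamma-\gamma=O_p(n^{-\rho}).
\]
In particular, the rate is $n^{-1/2}$ if $s_t\ge d_t/2$ for all $t$. If these inequalities are strict and $\mathrm{Var}(Y\mid W)\ge1/L$ on $\cW$, then $\hat\Sigma^{-1/2}(\hat\gamma-\gamma)$ converges to a standard normal vector, uniformly over the class.
\end{theorem}

\paragraph{Why do the time points compound?} At a rough time, a typical neighbor leaves a bias of order $n^{-s_t/d_t}$, which exceeds $n^{-\rho}$. Only a fraction $n^{-(\rho d_t-s_t)/\sigma_t}$ of subjects have a partner close enough to reduce it to $n^{-\rho}$. A subject needs a separate partner at each rough time, so these fractions multiply. Equation \eqref{eq:rho} says that $n^{2\rho}$ subjects remain.

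\section{Can the smoothness condition be weakened?}

We prove lower bounds under the original assumptions of Bates et al. Let the treatments be binary, and let $\epsilon_t$ be standard Gaussian and independent of the past, so that $d_t=\dim\bar X_{t-1}$. Given $W$, let $Y$ have density $p(y\mid\eta)$, where $\eta$ is the index in \eqref{eq:ord}. The family may be Gaussian with unit variance, Poisson, Bernoulli with any of our three binary links, or an exponential survival time with rate $e^\eta$. The last is a Cox model, in which the estimator may use the full survival time and our assumptions refer to $1\{Y\le1\}$.

Let $\cW$ consist of the complete histories with $\bar X$ in the unit cube. Let the interior of $\Gamma$ contain the points with $\alpha=0$, $\beta=0$ and each $\lambda_t$ equal to $0$ or the first basis vector $e_1$. Write $\mathcal P$ for the class of these laws that satisfy (A1)--(A4), with $L$ and then $L'$ sufficiently large.

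\begin{theorem}[Lower bounds in the Gaussian location model]
\label{thm:lower}
Consider the statement
\begin{equation}
\label{eq:lb}
\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal P}P\big(|\hat\beta-\beta|\ge n^{-a}\big)\ge\tfrac12.
\end{equation}
\begin{itemize}
\item[(a)] If $s_t<d_t/2$ for some $t$, then \eqref{eq:lb} holds for some $a<1/2$. This remains true with no dropout and with all treatment probabilities in $[1/4,3/4]$.
\item[(b)] Let $t_0$ be the first rough time, and suppose that $s_t\le\min(1,s_{t_0})$ at every later rough time. Then \eqref{eq:lb} holds for every $a>\rho$.
\end{itemize}
\end{theorem}

Thus, for every $T$, uniform root-$n$ estimation is possible if and only if $s_t\ge d_t/2$ at each time. Part (b) shows that $\rho$ is the minimax exponent for every $T$ with a common smoothness $s\le1$. It does the same for any smoothness when there is one rough time, which covers $T=2$. For example, with scalar covariates, Lipschitz regressions and $T=7$, the exponent is $3/13$. It would be $1/4$ if only the last regression were rough.

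Both bounds carry over to $\theta$ in the calibrated linear, log-linear and probit models, by Proposition~\ref{prop:glm} and Lemma~\ref{lem:smooth}. For the other two links, part (a) carries over, as does part (b) with one rough time. Indeed, those constructions have one nonzero $\lambda_t$ and one active binary treatment, so they satisfy \eqref{eq:cal} with $|\theta|\asymp|\beta|$.

\section{Discussion}

Regression with residuals needs neither a location model nor a parametric first stage, but it does need a correct outcome model. Our estimator is designed to attain a rate. It splits the data heavily, its constants depend on the class, and we make no claim about efficiency or small-sample performance.

Some questions about lower bounds remain open. Theorem~\ref{thm:lower}(b) uses dropout that is nearly certain on part of the covariate space, and faster rates below the threshold may be possible without it. The result also does not cover later rough times that are smoother than $\min(1,s_{t_0})$. Finally, our survival lower bounds concern the Cox model of Bates et al., not model \eqref{eq:cox}.

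\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Almirall, D., Ten Have, T., and Murphy, S. (2010). Structural nested mean models for assessing time-varying effect moderation. \emph{Biometrics}.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bates, S., Kennedy, E., Tibshirani, R., Ventura, V., and Wasserman, L. (2022). Nonlinear regression with residuals: causal estimation with time-varying treatments and covariates. arXiv:2201.13451.

Chernozhukov, V. and Shi, C. (2026). Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.

Dobriban, E., Mukherjee, R., Robins, J., and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Escanciano, J. C. and P\'erez-Izquierdo, T. (2026). Automatic locally robust GMM with machine-learning-generated regressors. arXiv:2301.10643.

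Evans, R. and Didelez, V. (2024). Parameterizing and simulating from causal models. \emph{JRSS B}.

Heagerty, P. (2002). Marginalized transition models and likelihood inference for longitudinal categorical data. \emph{Biometrics}.

Holzmann, H. and Meister, A. (2024). Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Kennedy, E., Balakrishnan, S., Robins, J., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Annals of Statistics}.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Lin, X., de Vassimon Manela, D., Mathis, C., Tarp, J. M., and Evans, R. (2025). Exact simulation of longitudinal data from marginal structural models. arXiv:2502.07991.

Mammen, E., Rothe, C., and Schienle, M. (2016). Semiparametric estimation with generated covariates. \emph{Econometric Theory}.

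Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling}.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}.

Robins, J. and Rotnitzky, A. (2004). Estimation of treatment effects in randomised trials with non-compliance and a dichotomous outcome using structural mean models. \emph{Biometrika}.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}.

Seaman, S. and Keogh, R. (2024). Simulating data from marginal structural models for a survival time outcome. \emph{Biometrical Journal}.

Viel, S., Truquet, L., and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

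Wodtke, G., Alaca, Z., and Zhou, X. (2020). Regression-with-residuals estimation of marginal effects. \emph{JRSS A}.
\par}

\appendix

\section{Identification conditions}
\label{app:id}

We use three standard conditions, with dropout counted as a treatment value.
\begin{itemize}
\item \emph{Consistency and no interference.} A subject's recorded variables equal their counterfactual values under that subject's own treatments.
\item \emph{Positivity.} Each treatment of interest has positive probability, or density, given the past.
\item \emph{No unmeasured confounding.} $A_t$ is independent of future counterfactual variables given the recorded past.
\end{itemize}
Under these conditions, the law of $Y^{\bar a}$ is obtained by fixing the treatments at $\bar a$ and drawing every other variable, in time order, from its observed conditional law given the past (Robins, 1986). This is the g-formula.

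\section{Proofs}

Constants $c,C>0$ may change from line to line. They depend neither on $n$ nor on the law within the class.

\medskip
\begin{proof} (Proposition~\ref{prop:cox})\quad
We show by backward induction that, under the g-formula, $P(Y>y\mid\bar X_t,Y>\tau_t)=S_t(y)$ for all $y\in(\tau_t,\tau_{T+1}]$. For $y\le\tau_{t+1}$ this is \eqref{eq:cox}. For larger $y$, the induction hypothesis and \eqref{eq:coxrec} show that the probability is
\[
S_t(\tau_{t+1})\,\E[S_{t+1}(y)\mid H_{t+1},Y>\tau_{t+1}]=S_t(\tau_{t+1})\frac{S_t(y)}{S_t(\tau_{t+1})}.
\]
Finally, $\E S_1(y)=S_0(y)$.
\end{proof}

\subsection{The upper bound}

\begin{lemma}
\label{lem:smooth}
Take $r=R+3+\max_t\dim X_t$. Under (A2), the boxes $\mathcal U_t$ can be chosen so that $\E[\|B_t\|^4\mid H_t]\le C$ and $\mu(w,\gamma',v)$ has bounded derivatives in $(\gamma',v)$ up to order $R+2$, for $w\in\cW$, $\gamma'\in\Gamma$ and $\|v-g(w)\|\le c$.

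In models \eqref{eq:ord} and \eqref{eq:cal}, an inequality of the form in (A3) holds if the law of $W$ on $\cW$ dominates a constant multiple of a product law, with one factor for each $X_t$ and $A_t$, whose covariance matrices are bounded below.
\end{lemma}

\begin{proof}
The first claim is immediate for \eqref{eq:ord}. For \eqref{eq:cal}, condition (A2) makes the laws of $X_t$ given $H_t$ uniformly tight, with bounded exponential moments. This bounds $\E[\|B_t\|^4\mid H_t]$ on any fixed box. It also shows that $G_t$ tends to the endpoints of $I$ as $c\to\pm\infty$, uniformly in $h$ and bounded $l$, and that $\partial_cG_t$ is bounded below on bounded sets.

By induction, over $\cW\times\Gamma$, $c_t$ is bounded and $m_t$ stays in a compact subset of $I$. Let $\mathcal U_t$ contain all possible $(c_t,\lambda_t)$ with margin one. By Sobolev embedding, $(v,c,l)\mapsto v(c,l)$ has bounded derivatives up to order $R+2$ on bounded sets. For $v$ near $G_t(h;\cdot)$, the derivative $\partial_cv$ is still bounded below, and the equation in \eqref{eq:rec} has a unique root in the box. The implicit function theorem, applied $T$ times, gives the claim.

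The same argument applies to \eqref{eq:coxrec} at the points $\tau_j$. Each calibration map is bi-Lipschitz on compact sets, so the gaps $S_t(\tau_j)-S_t(\tau_{j+1})$ stay bounded below. The ratios to be inverted therefore stay in a compact subset of $(0,1)$.

For the second claim, use primes for quantities at $\gamma'$, and $L^2$ norms under the product law. Since $c_t$ and $c_t'$ do not involve $X_t$,
\[
|\lambda_t'-\lambda_t|+\|c_t'-c_t\|\le C\|c_t'-c_t+(\lambda_t'-\lambda_t)^\top X_t\|\le C\|m_t'-m_t\|.
\]
By \eqref{eq:rec}, the left side bounds $c\|m_{t-1}'-m_{t-1}\|$. Iterate down to $m_0$. For \eqref{eq:ord}, remove $X_T,\dots,X_1$ from the index in the same order.
\end{proof}

\begin{proof} (Theorem~\ref{thm:upper})\quad
All probability statements below are uniform over the class.

\emph{Step 1: the pilot fits.}
There are $O(n^{1/8})$ bins. In a bin with at least $\sqrt n$ subjects, Chebyshev's inequality in Hilbert space shows that the average is farther than $n^{-1/8}$ from its mean with probability $O(n^{-1/4})$. The bias is $O(n^{-\kappa})$ by (A1). So, with probability tending to one,
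\begin{equation}
\label{eq:pilot}
\|\hat g(W)-g(W)\|\le Cn^{-\kappa}\quad\text{for every eligible }W.
\end{equation}
We work on this event. With probability tending to one, every bin of mass at least $n^{-1/4}$ has $\sqrt n$ subjects, so the ineligible part of $\cW$ has mass $O_p(n^{-1/8})$.

The pilot loss is Lipschitz in $\gamma'$ with a square-integrable constant. Its average is therefore uniformly within $O_p(n^{-1/2}+n^{-\kappa})$ of the population loss on the eligible set with the true $g$. By (A3) and Lemma~\ref{lem:smooth}, the latter exceeds its value at $\gamma$ by at least $(1/L-o_p(1))|\gamma'-\gamma|^2$. Hence $\tilde\gamma-\gamma=O_p(n^{-\kappa/2})$. Letting $\gamma'\to\gamma$ in (A3) and using the law of large numbers, we get
\begin{equation}
\label{eq:gram}
\lambda_{\min}\Big(N^{-1}\sum_{i\text{ eligible}}Z_iZ_i^\top\Big)\ge1/L-o_p(1),
\end{equation}
where the sum is over the main fold and $|Z_i|\le C$.

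\emph{Step 2: most subjects have suitable donors.}
Fix $\varepsilon>0$ and a pair $(j,t)$. A cell with $N_1$ main subjects and $N_2$ donors leaves at most $1+|N_1-N_2/K|$ subjects without a group. If the cell has mass $\pi$, this bound has mean at most $1+\sqrt{2N\pi}$. Its sum over cells has mean at most $N(1/K+\sqrt{2/K})$, and variance $O(n)$ by the Efron--Stein inequality.

Let $m$ be the number of monomials, and take $K\ge m$. Among the monomial vectors of any $K+1$ points, choose a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of the basis with coefficients in $[-1,1]$. Given the cell memberships, a subject and its donors are exchangeable. So the weights $w$ fail to exist with probability at most $m/(K+1)$, independently across subjects.

Now let $t\in\cT$. Call a cell or subcell \emph{heavy} if its mass is at least $\varepsilon$ times its volume. The others have total mass at most $C\varepsilon$. In a heavy cell rescaled to the unit cube, the conditional density is at most $L/\varepsilon$. The monomial matrix of $m$ points is nonsingular almost everywhere. Hence, for $K$ large, the matrix of the first $m$ donors has an inverse of norm at most $cK$ with probability at least $1-\varepsilon$. In that event $w'$ exists for every $h'$ in the subject's subcell, because the rescaled monomials at $h$ and $h'$ differ by $O(\omega_t)$. The probability of sharing a subcell with another main subject is at most $NL(\omega_tb_t)^{d_t}\to0$.

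Call an eligible subject \emph{good} if it avoids all these failures and its subcells are heavy. For $K$ large, at most $(C\varepsilon+o_p(1))N$ eligible subjects are not good, with $C$ free of $K$ and $\varepsilon$. Choose $\varepsilon$ small and then $K$ large. Then \eqref{eq:gram} holds for the good subjects, with $1/(2L)$ in place of $1/L$.

\emph{Step 3: the number retained.}
Condition on everything except the partner folds. By (A4), the probability that a subject has all its partners is at most $C\prod_{t\in\cT}\omega_t^{d_t}$. For a good subject it is also at least a constant multiple of this product, and having partners implies retention. By \eqref{eq:rho}, the product is of order $n^{2\rho-1}$.

Occupancy indicators of distinct subcells are nonpositively correlated, and the partner folds are independent. So the retention indicators of good subjects are nonpositively correlated. Apply Chebyshev's inequality to their sum weighted by $(v^\top Z_i)^2$, for $v$ a basis vector or a sum of two, and use polarization. With probability tending to one,
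\begin{equation}
\label{eq:J}
\lambda_{\min}(J)\ge cn^{2\rho}.
\end{equation}
By Markov's inequality, $O_p(n^{2\rho})$ subjects are retained.

\emph{Step 4: the bias.}
Let $\cG$ be generated by the pilot folds, the $W_i$ of the main fold, and the $H_t$ of the donors and partners for each time $t$. Retention, the weights and the $Z_i$ are $\cG$-measurable. No donor or partner is used by two subjects, so the pairs $(Y_i,\hat\mu_i)$ are independent given $\cG$. Also $Y_i$ is conditionally independent of $\hat\mu_i$, and a donor or partner at $h$ has $\E[B_t\mid\cG]=g_t(h)$.

Write $g_i=g(W_i)$, $e_j=\E[V_j\mid\cG]-g_i$ and $e_j^+=\E[V_j^+\mid\cG]-g_i$. Subtract from $g_t$ its Taylor polynomial at $h$. The constraints on the weights and (A1) give
\[
\|e_{jt}\|\le Cb_t^{s_t},\qquad\|e_{jt}^+\|\le C\{(\omega_tb_t)^{s_t}+\omega_tb_t^{s_t}\}\le Cn^{-\rho}\quad(t\in\cT).
\]
For $t\notin\cT$ we have $b_t^{s_t}\le Cn^{-\rho}$. Thus $\|e_j^+\|\le Cn^{-\rho}$. Equation \eqref{eq:rho} gives $\rho d_t-s_t\le\sigma_t\le s_t$, so also $\|e_j\|^2\le Cn^{-\rho}$.

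The map $M_i$ is affine in each argument, and in each term of $\hat\mu_i$ its arguments are conditionally independent. We may therefore replace them by their means. The terms linear in $e_j$ cancel, leaving
\[
\E[\hat\mu_i\mid\cG]=M_i(g_i,\dots,g_i)+O\big(\max_j\|e_j^+\|+\max_j\|e_j\|^2\big).
\]
The first term is the Taylor polynomial of $\mu$ about $\hat g_i$. By \eqref{eq:pilot}, its error is $O(n^{-\kappa(R+1)})=O(n^{-1})$. Hence
\begin{equation}
\label{eq:bias}
\E[\hat\mu_i(\gamma)\mid\cG]=\mu(W_i,\gamma,g_i)+O(n^{-\rho}).
\end{equation}
The same argument applies to the gradient in $\gamma$. If all $s_t>d_t/2$, the error in \eqref{eq:bias} is $o(n^{-1/2})$. Independence of the arguments also shows that $\hat\mu_i$ and its first two derivatives have an envelope over $\Gamma$ with bounded conditional fourth moment.

\emph{Step 5: the root.}
By \eqref{eq:bias} and conditional independence, $\Psi(\gamma)=O_p(n^\rho)$ and $\nabla\Psi(\gamma)=-J+o_p(n^{2\rho})$. The envelope for the second derivatives extends the latter statement uniformly to the ball of radius $1/\log n$ about $\tilde\gamma$. By Step 1 and \eqref{eq:J}, with probability tending to one, $\gamma'\mapsto\gamma'+J^{-1}\Psi(\gamma')$ is a contraction of this ball into itself. So the root is unique, and
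\[
\hat\gamma-\gamma=J^{-1}\Psi(\gamma)+o_p(n^{-\rho})=O_p(n^{-\rho}).
\]

Under the additional assumptions, $\Psi(\gamma)$ has conditional mean $o(\sqrt n)$. Its conditional covariance is at least $J/L$ and has norm at most $Cn$. Its summands have bounded fourth moments, so Lyapunov's theorem applies given $\cG$. By Chebyshev's inequality and the envelope for $\nabla\hat\mu_i$, the middle factor of $\hat\Sigma$ equals this covariance up to $o_p(n)$. This proves the normal limit.
\end{proof}

\subsection{The lower bounds}

In each part we construct two priors on $\mathcal P$, each with a fixed value of $\beta$, whose sample mixtures are at total variation distance $o(1)$. By Le Cam's argument, every estimator then errs by at least half the separation, with probability at least $1/2-o(1)$, under some law. We write $\phi$ for the standard Gaussian density. Direct differentiation shows that all our outcome families satisfy
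\begin{equation}
\label{eq:family}
\int|\partial_\eta^jp/p|^4\,p\,dy\le C_je^{C_j|\eta|}\qquad(j\ge1).
\end{equation}

\begin{proof} (Theorem~\ref{thm:lower}(a))\quad
Write $s=s_t$ and $d=d_t$. Choose $\max\{1/4,2s/(2s+d)\}<a'<a<1/2$, and put $\delta=n^{-a'}$ and $b=(C\delta)^{1/s}$. Take a smooth compactly supported $\varphi$ with $\sum_{k\in\mathbb Z^d}\varphi(\cdot-k)^2=1$. With independent random signs $\chi_k$, let
\[
\zeta=\zeta(\bar X_{t-1})=\sum_k\chi_k\varphi(\bar X_{t-1}/b-k).
\]
At each point, $\zeta$ is bounded and has mean $0$ and variance $1$. For $C$ large, $\delta\zeta$ has H\"older norm at most one.

Let $X$ be the first coordinate of $X_t$, let $X^\circ$ be $X$ clipped to $[-\log n,\log n]$, and let $A=2A_t-1$. For $u\in[0,\delta]$ and a small constant $c_0$, take
\[
X\sim N(u\zeta,1),\qquad\E[A\mid H_t,X_t]=c_0(\zeta-uX^\circ),\qquad\eta=X-u\zeta+c_0uA.
\]
All other covariates are independent standard Gaussians, and all other treatments are fair coins. Then \eqref{eq:ord} holds with $\beta_t=2c_0u$, and the treatment probabilities lie in $[1/4,3/4]$. The density of $W$ is bounded above and below on $\cW$, so these laws lie in $\mathcal P$.

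Given $\zeta$, the density of $(X,A,Y)$ is
\[
f_u=\tfrac12\phi(X-u\zeta)\{1+Ac_0(\zeta-uX^\circ)\}\,p(Y\mid X-u\zeta+c_0uA).
\]
Its derivative at $u=0$ is
\[
\tfrac12\phi(X)\big[\{X\zeta(1+Ac_0\zeta)-Ac_0X^\circ\}p+(1+Ac_0\zeta)(c_0A-\zeta)\partial_\eta p\big].
\]
Let $\bar f_u$ be the average of $f_u$ over the signs. The last term averages to zero, so $\partial_u\bar f_0=Ac_0(X-X^\circ)\bar f_0$. Hence $\|\partial_u\bar f_u^{1/2}\|_2\le n^{-1}$ at $u=0$. By Jensen's inequality and \eqref{eq:family}, for all $u\in[0,\delta]$,
\[
\|\partial_u^2\bar f_u^{1/2}\|_2^2\le C\,\E\big[(\partial_u^2f_u/f_u)^2+(\partial_uf_u/f_u)^4\big]\le C.
\]
So the squared Hellinger distance between $\bar f_0$ and $\bar f_\delta$ is $O(\delta^4)$. For fixed signs, the squared distance between $f_0$ and $f_\delta$ is $O(\delta^2)$.

Condition on all the $\bar X_{t-1}$, whose law is the same under both priors. Join two subjects if they involve a common sign. The mixtures factor over the connected components, and the expected number of subjects that are not isolated is $O(n^2b^d)$. Squared Hellinger distance is jointly convex and subadditive over products. For the whole sample it is therefore at most $C(n\delta^4+n^2b^d\delta^2)$, which tends to zero.
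\end{proof}

\begin{proof} (Theorem~\ref{thm:lower}(b))\quad
We first find a perturbation of the covariate regressions that hides a change in $\beta_1$, but that depends on the sample. We then reproduce its effect with a prior that does not.

\emph{Step 1: scales.}
Write $s=s_{t_0}$, $d=d_{t_0}$ and $\cT'=\cT\setminus\{t_0\}$. Fix a small $\xi>0$ and an integer $D\ge20/\xi$. Put
\[
b=\begin{cases}n^{-\rho/s},&s\le1,\\ n^{-(1+\xi)/d},&s>1,\end{cases}\qquad
\omega=n^{-\rho}b^{-s},\qquad b_t=n^{-\rho/s_t}\ \ (t\in\cT'),\qquad\delta=n^{-\rho-(s+1)\xi}.
\]
For small $\xi$ we have $n^{-1/2}\le\omega\le1$ and $n^{-1}\le nb^d\le n^{-\xi}$. The hypothesis on the $s_t$ gives $b_t\le b$. By \eqref{eq:rho},
\begin{equation}
\label{eq:scales}
n\cdot nb^d\,\omega^{d-\xi}\prod_{t\in\cT'}nb_t^{d_t}\le n^{2\rho+s\xi}.
\end{equation}
Round $b$ and $b_t$ down to powers of two, which affects only constants.

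Divide $[0,1]^d$ into \emph{blocks} of side $b$, and for $t\in\cT'$ divide $[0,1]^{d_t}$ into \emph{$t$-cells} of side $b_t$. Each $t$-cell lies over one block. Each block or cell carries a rescaled copy of a smooth bump supported in its interior. The bump equals one on a concentric cube, the \emph{core}, of relative volume $1-1/(2T)$. Let $\mathcal C$ be the set of $\bar x$ in the unit cube such that $\bar x_{t-1}$ lies in a core for every $t\in\cT$. It is a product set of volume at least $1/2$.

\emph{Step 2: a submodel.}
The parameters are a number $\vartheta\in[0,\delta]$, functions $f_t(\bar x_{t-1})$ of H\"older norm at most one for $t\in\cT$, and functions $q_t(\bar x_{t-1})\in[1/2,2]$ for $t\in\cT\cup\{T+1\}$. For other $t$, set $f_t=0$ and $q_t=1$. Take $g_t=A_1f_te_1$ at rough times and $g_t=0$ otherwise; note that $t_0\ge2$. Let
\[
\eta=\sum_{t\in\cT}e_1^\top X_t+A_1\Big(\vartheta-\sum_{t\in\cT}f_t\Big),
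\]
so that $\beta_1=\vartheta$. For a small constant $c_0$, let $\Pi_t=c_0^{t-1}q_t1\{\bar x_{t-1}\in[0,1]^{d_t}\}$ for $t\le T$, and $\Pi_{T+1}=c_0^Tq_{T+1}1_{\mathcal C}$. After $X_t$, a subject stays with probability $\Pi_{t+1}/\{\Pi_t\phi(x_t-g_t)\}\le1/2$, and is then treated by a fair coin.

These laws satisfy (A1)--(A4), the third by Lemma~\ref{lem:smooth}. To obtain positivity, raise every staying probability to at least $n^{-2}$. This changes the law of the sample by $O(1/n)$ in total variation, so we may ignore it.

The density $\ell$ of one subject is
\[
2^{1-t}\{\Pi_t\phi(x_t-g_t)-\Pi_{t+1}\}\ \text{ for dropout after }X_t,\qquad
2^{-T}\Pi_{T+1}\,p(y\mid\eta)\ \text{ for completion}.
\]
Write $\ell=\sum_{t=1}^{T+1}\ell_t$, where $\ell_t$ collects the terms containing $\Pi_t$. Then $|\ell_t|\le2\ell$, and $\ell_t$ is $q_t(\bar x_{t-1})$ times a factor free of $q$. For $t\le T$, $\ell_t$ depends on $(\vartheta,f)$ only through $f_t(\bar x_{t-1})$. The term $\ell_{T+1}$ depends on them only through $\vartheta-\sum_tf_t(\bar x_{t-1})$.

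A subject is a member of a block if $\bar X_{t_0-1}$ is recorded and lies in it. The membership probabilities, which are of order $b^d$, do not depend on the parameters. Neither does the law of nonmembers. For a block with at most $D$ members $o_j$, expand the likelihood given membership as
\[
\cL=\sum_{\ba}\cL_{\ba},\qquad\cL_{\ba}\propto\prod_j\ell_{a_j}(o_j).
\]
Under a labeling $\ba$, call $j$ \emph{terminal} if $a_j=T+1$, a \emph{$t$-donor} if $a_j=t\in\cT$, and \emph{idle} otherwise. The \emph{position} of $j$ is its $\bar x_{a_j-1}$. If $\cL_{\ba}\ne0$, all positions are recorded, and terminal positions lie in $\mathcal C$.

\emph{Step 3: hiding the effect.}
For each labeling we define a perturbation $v^{\ba}=(v_t)_{t\in\cT}$ of $f$, with at most one nonzero component. Say that $t\in\cT'$ \emph{clashes} if a terminal subject and a $t$-donor share a $t$-cell. If some $t\in\cT'$ does not clash, take the first such $t$. Let $v_t$ be the sum of the bumps of the $t$-cells that contain a terminal subject.

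Otherwise we use time $t_0$. Rescale the block to the unit cube, and let $z_j$ be the location of member $j$. For terminal $i$, let $\cJ_i$ consist of the other terminal subjects and the $t_0$-donors. Put
\[
P_i(z)=\int_\Omega\prod_{j\in\cJ_i}\langle z-z_j,z_i-z_j\rangle e^{-y_j|z_i-z_j|^2}dy,\qquad
\Omega=\Big\{y\ge0:\prod_{j\in\cJ_i}(1+y_j)\le\omega^{-2}\Big\},
\]
with $P_i=1$ if $\cJ_i$ is empty. Let $v_{t_0}$ be the block's bump times $\sum_iP_i$. Then $P_i(z_j)=0$ for $j\in\cJ_i$. Also, $P_i(z_i)$ is the probability that a vector of independent exponential variables with rates $|z_i-z_j|^2$ lies in $\Omega$.

In both cases, $v_t$ vanishes at every $t$-donor. For terminal $i$, the unhidden part $r_i^{\ba}=1-\sum_tv_t(\bar x_{t-1}^{(i)})$ lies in $[0,1]$. It is zero unless every $t\in\cT'$ clashes and $\cJ_i$ is nonempty. In that case, Markov's inequality with power $(d-\xi)/2$ gives
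\begin{equation}
\label{eq:resid}
r_i^{\ba}\le C\omega^{d-\xi}\prod_{j\in\cJ_i}|z_i-z_j|^{-(d-\xi)}.
\end{equation}
Writing $\partial_f$ for the directional derivative in $f$, the product rule yields
\begin{equation}
\label{eq:score}
\partial_\vartheta\cL+\sum_{\ba}\partial_f\cL_{\ba}[v^{\ba}]=\cL\sum_iU_i\,\partial_\vartheta\log\ell(o_i),\qquad
U_i=\sum_{\ba:\,a_i=T+1}r_i^{\ba}\prod_{j\ne i}\frac{\ell_{a_j}(o_j)}{\ell(o_j)}.
\end{equation}
Only completers contribute to the sum over $i$.

The $U_i$ do not involve outcomes. Given all covariates and treatments, the scores $\partial_\vartheta\log\ell(o_i)$ are independent, with mean zero and bounded variance. Moreover $U_i^2\le C\sum_{\ba}r_i^{\ba}$, summed over labelings with $\cL_{\ba}\neq0$.

To bound the expected total, sum \eqref{eq:resid} over choices of distinct subjects: $i$, the set $\cJ_i$, and one clashing donor for each $t\in\cT'$. Each choice arises from at most $C$ labelings. Integrate out the clashing donors first. Each must share a $t$-cell with a subject in $\{i\}\cup\cJ_i$, and so contributes a factor $Cnb_t^{d_t}$. Each member of $\cJ_i$ then contributes $Cnb^d$, since the singularity in \eqref{eq:resid} is integrable, and there is at least one member. There are $n$ choices of $i$. By \eqref{eq:scales}, summing over all blocks with at most $D$ members,
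\begin{equation}
\label{eq:var}
\E\Big(\sum_iU_i\,\partial_\vartheta\log\ell(o_i)\Big)^2\le Cn^{2\rho+s\xi}.
\end{equation}

\emph{Step 4: separating variables.}
Fix the number of subjects with each non-idle label, with total $m\le D$. We claim that $v^{\ba}$, as a function of their positions $x^{(1)},\dots,x^{(m)}$, has the form
\begin{equation}
\label{eq:sep}
v^{\ba}=\int v^e\prod_{j=1}^mu_j^e(x^{(j)})\,\nu_0(de),\qquad\|\nu_0\|\le Cn^\rho\log^Dn.
\end{equation}
Here $\nu_0$ is a signed measure, $\|\cdot\|$ is total variation, and $|u_j^e|\le1$. Each $v^e$ is supported over the block, with H\"older norms at most one and supremum norm at most $Cb^s$.

Let $\chi$ assign independent random signs to the $t$-cells. The indicator that $x$ and $x'$ share a $t$-cell is $\E[\chi(x)\chi(x')]$. The clash conditions are fixed polynomials in these indicators, and so is the reciprocal of the number of terminal subjects in a terminal subject's cell. Products are represented with independent copies of $\chi$. The bump of the cell of $x$ is $\E[\chi(x)B_\chi]$, where $B_\chi$ is the signed sum of the bumps of the $t$-cells over the block. The H\"older norm of $B_\chi$ is $O(b_t^{-s_t})=O(n^\rho)$. This proves \eqref{eq:sep} for the components in $\cT'$.

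For the component $t_0$, use the identity
\[
xe^{-y|x|^2}=(2y)^{-1/2}\,\E\big[\Xi\sin\big(\sqrt{2y}\,\langle\Xi,x\rangle\big)\big],\qquad\Xi\sim N(0,I_d),
\]
with $x=z_i-z_j$, and expand the sine of the difference. This separates the variables in $P_i$, leaving the bump times a monomial in $z$. In the original coordinates that function has H\"older norm $O(b^{-s})$. The total weight is at most a constant times
\[
\int_\Omega\prod_jy_j^{-1/2}dy\le\omega^{-1}\prod_j\int_0^{\omega^{-2}}\{y(1+y)\}^{-1/2}dy\le C\omega^{-1}\log^Dn.
\]
Since $b^{-s}\omega^{-1}\asymp n^\rho$, the claim follows.

\emph{Step 5: moves.}
Fix $\varepsilon>0$, small in terms of $D$. A \emph{move} adds a function of H\"older norm at most $\varepsilon$ to each $f_t$, and multiplies each $q_t$ by a function with values in $[e^{-\varepsilon},e^\varepsilon]$. It changes nothing outside the block. Moves commute, and applying up to $D$ in every block to $(f,q)=(0,1)$ gives admissible parameters.

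We construct a signed measure $\nu$ on moves, free of the parameters, with $\|\nu\|\le Cn^\rho\log^Dn$ and
\begin{equation}
\label{eq:moves}
\Big\|\int\{\cL(\text{after the move})-\cL\}\,d\nu-\sum_{\ba}\partial_f\cL_{\ba}[v^{\ba}]\Big\|_1\le n^{-10}
\end{equation}
whenever the block has at most $D$ members.

Given the label counts and $e$ in \eqref{eq:sep}, multiply $q_t$ over the block by $w_0+\sum_{j:\text{ label }t}w_ju_j^e$, for each $t\in\cT\cup\{T+1\}$. Then $\cL$ becomes a polynomial in $w=(w_0,\dots,w_m)$ of degree at most $D$. Consider its coefficient of the monomial $w_1\cdots w_m$, which has no factor $w_0$. This is a sum over labelings with exactly the given counts. Each term is $\cL_{\ba}$ times the sum of $\prod_ju_j^e$ over label-preserving matchings of indices to subjects. Any coefficient of such a polynomial is a fixed linear combination of its values on a finite grid, which can be taken as close to $(1,0,\dots,0)$ as we like. So the coefficient is a bounded linear combination of likelihoods after moves.

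Next replace $\partial_f[v^e]$ by a finite difference at the points $f+(k\varepsilon/M)v^e$, $0\le k\le M$, exact for polynomials of degree $M$. By \eqref{eq:family} and the smoothness of $\phi$, the $L^1$ error is $O(b^{s(M+1)})$. This is at most $n^{-20}$ for a large constant $M$. The weights of the finite difference sum to zero, so we may subtract $\cL$ from each term. Now integrate against $\nu_0$, divide by the number of matchings, and sum over label counts. Since $v^{\ba}$ is symmetric in subjects with the same label, we obtain \eqref{eq:moves}.

\emph{Step 6: a path of priors.}
For $u\in[0,1]$, set $\vartheta=u\delta$. Independently in each block, draw a Poisson process of moves with intensity $\delta\{u\nu^++(1-u)\nu^-\}$, where $\nu=\nu^+-\nu^-$ is the Jordan decomposition. Apply the moves to $(0,1)$ if there are at most $D$ of them, and otherwise leave that block unchanged. For large $n$, the total intensity in a block is at most $n^{-\xi}$.

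Let $\cL_n$ be the likelihood of the whole sample and $Q_u$ its prior mean. Differentiating the Poisson series gives
\[
\frac{dQ_u}{du}=\delta\,\E_{\text{prior}}\Big[\partial_\vartheta\cL_n+\sum_{\text{blocks}}\int\{\cL_n(\text{with one more move})-\cL_n\}\,d\nu\Big].
\]
There are $O(n^2)$ blocks. The probability that some block has at least $D$ moves, or more than $D$ members, is $O(n^{2-\xi D})$. Given the moves and the memberships, the bracket has conditional $L^1$ norm $O(n^3)$. These exceptional events therefore contribute $o(1)$. Outside them, apply \eqref{eq:moves}, \eqref{eq:score} and \eqref{eq:var} in turn. Integrating over $u$ gives
\[
\|Q_1-Q_0\|_1\le C\delta n^{\rho+s\xi/2}+o(1)\to0.
\]
We have $\beta_1=0$ under the first prior and $\beta_1=\delta$ under the second. Given $a>\rho$, choosing $\xi<(a-\rho)/(s+1)$ proves \eqref{eq:lb}.
\end{proof}

\end{document}
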